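# On the Convergence of Watson's Algorithm for Linear One-Sided Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Linear one-sided Chebyshev approximation takes two forms:

(i) given a real $n\times p$ matrix $A$ and a vector $\mathbf b$, choose $\boldsymbol\alpha\in\mathbb R^p$ so that the components of

$$\mathbf r=\mathbf b-A\boldsymbol\alpha \tag{1.1}$$

are non-negative and the largest of them is as small as possible (the discrete problem);

(ii) given real functions $f,\phi_1,\dots,\phi_p$, continuous on $X=[a,b]$, choose $\boldsymbol\alpha\in\mathbb R^p$ so that

$$r(x,\boldsymbol\alpha)=f(x)-\sum_{i=1}^p\alpha_i\phi_i(x) \tag{1.2}$$

is non-negative on $X$ and its maximum is as small as possible (the continuous problem).

In either case, a vector meeting the sign condition is called *feasible*.

Watson [1] solves (ii) through a sequence of problems (i), adding at each step a maximum point and a minimum point of the current error. His main result, Lemmas 6 and 7 of [1], assumes that (ii) has a feasible vector and that the first discrete problem has a matrix of rank $p$. It states that the discrete minima tend to the minimum for (ii), and that every limit point of the iterates is feasible. His proof adapts that of Cheney [2] for the first algorithm of Remes.

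The algorithm is a cutting plane method of the kind studied by Cheney and Goldstein [3], Kelley [4], and Blankenship and Falk [5]. A concise modern convergence proof is given by Harwood, Papageorgiou and Trespalacios [6, Lemma 2], and a quantitative one by Mutapcic and Boyd [7]. The proofs known to us compare two iterates: the later one satisfies the constraint which the earlier one violates most, so the violation is small when the two are close.

The purpose of this note is to show that this comparison can be left out. Let $Y$ be the set of all points that the algorithm ever uses. Every error function it produces has *exactly* the same upper and lower bounds on $Y$ as on $X$. A limit of these functions therefore has the same property, and on $Y$ its bounds are evident. No violation has to be estimated, and feasibility and optimality are obtained together.

The use of a limiting set of points is not new. The closest argument known to us is that of Bigi and Tomassini [8, proof of Theorem 9], for a more general, nonlinear problem. They show that, at a limit point, the maximum of the constraint function over the limiting set equals its maximum over the whole domain. They reach this identity through Lipschitz estimates between pairs of iterates and a separate result on limits of sets. What is offered here is the observation that the identity already holds at every iterate.

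Section 2 contains the elementary facts about (i). In Section 3 we prove Watson's result under his hypotheses, and then show that his rank condition can be weakened to linear independence of the $\phi_i$ on $X$. No result of [1] or of linear programming theory is used.

One piece of notation is needed. For a continuous function $u$ on $X$ and a non-empty set $S\subseteq X$, write

$$I(S,u)=\Big[\inf_S u,\ \sup_S u\Big].$$

Replacing $u$ by $v$ moves each end point by at most $\max_X|u-v|$. Hence, for fixed $S$,

$$\text{the end points of } I(S,u) \text{ are continuous under uniform convergence of } u. \tag{1.3}$$

## 2. The Discrete Problem

The convergence proof requires only the following standard facts.

**Lemma 1.** *If problem* (i) *has a feasible vector, then it has a solution. If $A$ has rank $p$, then any set of vectors $\boldsymbol\alpha$ with bounded residuals $\mathbf r$ is bounded.*

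*Proof.* The residuals (1.1) form an affine subspace of $\mathbb R^n$. Let $t$ be the largest component of some non-negative residual. The subspace meets the cube $[0,t]^n$ in a non-empty compact set, and a point of this set minimising $\max_i r_i$ gives a solution. If $A$ has rank $p$, then $\boldsymbol\alpha=(A^TA)^{-1}A^T(\mathbf b-\mathbf r)$, which gives the second assertion. ∎

The solution on $p+1$ points, found in [1, Lemma 4] by linear programming duality, can also be obtained directly. The argument is the classical one for levelled references (see Stiefel [9]). It is included for completeness and is not used in Section 3.

Let $n=p+1$, let $A$ have rank $p$, and choose $\boldsymbol\lambda\ne0$ with $\boldsymbol\lambda^TA=0$ and $\boldsymbol\lambda^T\mathbf b\geqslant0$. The residuals are then precisely the vectors satisfying $\boldsymbol\lambda^T\mathbf r=\boldsymbol\lambda^T\mathbf b$. In particular, if $\boldsymbol\lambda^T\mathbf b=0$, the optimal residual is zero.

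**Lemma 2.** *In this situation, suppose that $\boldsymbol\lambda^T\mathbf b>0$ and that a feasible vector exists. Let $s$ be the sum of the positive components of $\boldsymbol\lambda$. Then $s>0$, and the minimum in* (i) *is $d=\boldsymbol\lambda^T\mathbf b/s$. The optimal residuals are the vectors $d\mathbf g$, where $g_i=1$ if $\lambda_i>0$, $g_i=0$ if $\lambda_i<0$, and $g_i\in[0,1]$ if $\lambda_i=0$.*

*Proof.* A non-negative residual with largest component $t$ satisfies

$$0<\boldsymbol\lambda^T\mathbf b=\boldsymbol\lambda^T\mathbf r\leqslant st.$$

Thus $s>0$ and $t\geqslant d$, and equality requires $\mathbf r=d\mathbf g$ with $\mathbf g$ as stated. Conversely, each such $d\mathbf g$ is non-negative, has largest component $d$, and is a residual because $\boldsymbol\lambda^T(d\mathbf g)=ds=\boldsymbol\lambda^T\mathbf b$. ∎

## 3. The Continuous Problem

Let $P$ be the set of feasible vectors for (ii). We assume that $P$ is non-empty, and put

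$$m=\inf_{\boldsymbol\alpha\in P}\ \max_{x\in X}r(x,\boldsymbol\alpha).$$

Restricting $x$ to a finite subset of $X$ gives a problem (i), whose matrix has the rows $(\phi_1(x),\dots,\phi_p(x))$. Starting from a non-empty finite set $X^1\subseteq X$, Watson's algorithm repeats the following steps for $k=1,2,\dots$.

(1) Take any solution $\boldsymbol\alpha^k$ of the discrete problem on $X^k$. Write $e_k(x)=r(x,\boldsymbol\alpha^k)$ and $h_k=\max_{X^k}e_k$.

(2) Take points $x_1^k$ and $x_2^k$ at which $e_k$ attains, respectively, its maximum and its minimum on $X$.

(3) Put $X^{k+1}=X^k\cup\{x_1^k,x_2^k\}$.

Since $P$ is non-empty, Lemma 1 shows that step (1) is always possible. A vector feasible on one set is feasible on any subset, with no larger maximum error, so $h_k\leqslant h_{k+1}\leqslant m$. Thus $h_k$ tends to a limit $h\leqslant m$, and

$$0\leqslant e_k\leqslant h\quad\text{on } X^k. \tag{3.1}$$

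Let $Y=\bigcup_k X^k$. By steps (2) and (3), $Y$ contains a maximum point and a minimum point of every $e_k$, and so

$$I(X,e_k)=I(Y,e_k),\qquad k=1,2,\dots. \tag{3.2}$$

**Theorem 1** (Watson). *Let $P$ be non-empty, and let the matrix of the discrete problem on $X^1$ have rank $p$. Then $h_k\to m$, the sequence $\{\boldsymbol\alpha^k\}$ is bounded, and each of its limit points belongs to $P$ and solves* (ii).

*Proof.* As $X^1\subseteq X^k$, boundedness follows from (3.1) and Lemma 1. Let $\boldsymbol\gamma$ be any limit point. Since the $\phi_i$ are bounded, $e=r(\cdot,\boldsymbol\gamma)$ is the uniform limit of a subsequence of $\{e_k\}$.

Each point of $Y$ lies in $X^k$ for all large $k$, so (3.1) gives $0\leqslant e\leqslant h$ on $Y$. By (1.3), the identity (3.2) passes to the limit. Therefore

$$I(X,e)=I(Y,e)\subseteq[0,h].$$

Hence $\boldsymbol\gamma\in P$, and $m\leqslant\max_X e\leqslant h\leqslant m$. ∎

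**Corollary.** *Under the same hypotheses, the distance from $\boldsymbol\alpha^k$ to the set of solutions of* (ii) *tends to zero. If the solution is unique, then $\boldsymbol\alpha^k$ converges to it.*

*Proof.* A subsequence keeping a fixed positive distance from the solution set would have a limit point outside that set. ∎

*Remark.* For comparison, here is the usual argument in the shortest form we know. Let $v(u)$ be the greatest distance from a value of $u$ to $[0,h]$. One first notes that $v(e_j)$ is attained at a point belonging to $X^k$ for every $k>j$, and deduces that

$$v(e_j)\leqslant\max_X|e_j-e_k|.$$

One then lets both indices run through a convergent subsequence to obtain $v(e_j)\to0$ along it. Finally, one passes to the limit point by the continuity of $v$, which is a form of (1.3).

The proof above keeps this last appeal to continuity, but applies it to the identity (3.2), which merely restates steps (2) and (3). The estimate between pairs of iterates and the limit in two indices are no longer needed. Neither are the two separate arguments by contradiction in [1].

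The identity (3.2) is unchanged when $e_k$ is multiplied by a positive number. Together with the familiar device of normalising an unbounded sequence, this removes the restriction on the initial set.

**Theorem 2.** *Let $P$ be non-empty, and let $\phi_1,\dots,\phi_p$ be linearly independent on $X$. Then the conclusions of Theorem 1 and its corollary hold for every non-empty finite initial set $X^1$.*

*Proof.* The rank condition was used only to bound $\{\boldsymbol\alpha^k\}$. If this sequence is unbounded, then along some subsequence $|\boldsymbol\alpha^k|\to\infty$ and $\boldsymbol\alpha^k/|\boldsymbol\alpha^k|\to\boldsymbol\beta\ne0$, where $|\cdot|$ is the Euclidean norm. Along this subsequence, $e_k/|\boldsymbol\alpha^k|$ tends uniformly to $w=-\sum_i\beta_i\phi_i$. By (3.1), $w$ vanishes on $Y$. By (3.2) and (1.3),

$$I(X,w)=I(Y,w)=\{0\},$$

contrary to the independence of the $\phi_i$. ∎

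The interval $[a,b]$ has served only to ensure that continuous functions are bounded and attain their bounds. Both theorems therefore hold on any non-empty compact space. The opposite sign condition in (ii) is covered by changing the signs of $f$ and $\boldsymbol\alpha$.

Like Lemmas 6 and 7 of [1], the theorems concern the algorithm in which all points are retained. A closing remark in [1] suggests that points may be discarded. The proof above uses $X^k\subseteq X^{k+1}$, and no claim is made here about that variant. For results on discarding points when the objective is strictly convex, see [5] and Schmid and Poursanidis [10].
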